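\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,booktabs,enumerate}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M^d}
\newcommand{\W}{\mathcal W}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Sharp Simultaneous CNN Approximation on Manifolds with One Fixed Filter: Depth, Parameters, and Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the order of simultaneous Sobolev approximation by single-channel convolutional neural networks (CNNs) on a compact $d$-dimensional manifold in $\R^D$, jointly in the depth $L$, the number $P$ of free parameters, and the number $B$ of bits per parameter. For bounded weights, a fully connected head of bounded size, and $L\gtrsim D$, the best $\W^{s,q}$ error on the unit ball of $\W^{k,p}$ is of order
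\[
\bigl(\min\{P,L^2\}\,\min\{B,L\}\bigr)^{-(k-s)/d}.
\]
This holds for every compact Sobolev embedding and for manifolds with or without boundary, with constants independent of $D$. The order is attained by networks that use the same filter $(1,1,-\frac12)$ in every layer and store the target in their biases. In particular, the bounds $N=\varepsilon^{-d/(k-s)}$ of Zhou and Shi on the depth and the parameter count can be lowered together to $N^{1/2}$, and the depth alone to $N^{1/3}$. Depth $N^{1/2}$ suffices even when each free parameter is a single bit. As an application, single-channel CNNs attain the minimax regression rate without logarithmic loss.
\end{abstract}

\section{Introduction}\label{sec:intro}
Convolutional neural networks (CNNs) are commonly applied to data with many coordinates and few intrinsic degrees of freedom, and a low-dimensional manifold is the standard model for such data. When the network is used to solve a differential equation on the manifold, its derivatives must be accurate as well. This paper asks how much depth, how many parameters, and how much precision a CNN needs for that purpose.

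Let $\M\subset\R^D$ be a compact Riemannian manifold of dimension $d$. Given $f$ in the unit ball of the Sobolev space $\W^{k,p}(\M)$, we seek a CNN $F$ with
\[
\|f-F\|_{\W^{s,q}(\M)}\lesssim\varepsilon,\qquad 0\le s<k.
\]
The natural unit of complexity is $N=\varepsilon^{-d/(k-s)}$, the order of the metric entropy of this ball~\cite{BS}.

We work with the expanding single-channel ReLU architecture of D.-X.~Zhou~\cite{Zhou}, followed by downsampling and a fully connected ReQU head. Simultaneous approximation by networks of this type was proved on spheres by Lei et al.~\cite{Lei} and on general closed manifolds by H.~Zhou and Shi~\cite{ZS}. For $p=q=2$ and $k>d/2$, the main theorem of the latter paper \cite[Theorem~2]{ZS} gives convolutional depth $O(D^3N)$, a head of width $O(N\log^2N)$ and depth $O(\log\log N)$, and $O(N)$ parameters for fixed $D$. The filters there come from factorizing a long polynomial. The authors point out that this step is unstable and produces very large biases, and they conclude that the architecture cannot deliver minimax-optimal rates.

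Faster rates are known in neighbouring settings. With max-pooling between the layers, Lin~\cite{Lin} obtained the uniform error $(L/\log L)^{-2k/d}$ on a cube. For fully connected networks, bit extraction doubles the classical exponent. This is due to Yarotsky~\cite{Yar}; it was extended to Sobolev and Besov classes by Siegel~\cite{Siegel} and to higher-order error norms in~\cite{YWYX,YH}. On manifolds, Sobolev error bounds are available for convolutional residual networks when $s\le1$~\cite{Liu}, and for fully connected networks with $O(N)$ parameters~\cite{ZS25}. Outside the convolutional setting, weight precision is studied in~\cite{YZ,OSB,MX}, weight magnitude on spheres in~\cite{CYZ}, networks with few target-dependent parameters in~\cite{SYZ,Zhang}, and training of the biases alone in~\cite{Wil}. To our knowledge, the joint dependence on depth, parameters and precision has not been determined for CNNs, even for uniform approximation on a cube.

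Our first contribution is an upper bound for every division of a bit budget among the parameters. Theorem~\ref{thm:upper} shows that $P$ free biases of $B$ bits each give the error $(PB)^{-(k-s)/d}$ at depth
\[
L\lesssim D+\sqrt P+B .
\]
The head has bounded size, and all weights are bounded dyadic numbers with $O(B)$ digits. No filter has to be designed or factorized: the filter $(1,1,-\frac12)$ serves in every layer, for every manifold, smoothness and accuracy. Our second contribution is a matching lower bound, Theorem~\ref{thm:lower}, which allows different, trainable filters in all layers. Corollary~\ref{cor:law} combines the two. It shows that depth $L$ can make full use of about $L^2$ parameters and about $L$ bits of each, and that more of one resource cannot compensate for the limit on the other.

The construction stores the target as a string of optimal length from which any spline coefficient can be recovered by a bounded number of short reads. The convolutional layers act as a random-access memory for this string, with the biases routing all signals. Several ingredients are borrowed. Multiscale quantization with sparse coding follows Birman--Solomyak~\cite{BS} and Siegel~\cite{Siegel}. The representation of stacks by real numbers is that of Siegelmann--Sontag~\cite{SS}. The use of a few smooth layers to conceal the kinks of a deep ReLU network appears in~\cite{YWYX}, and we select input coordinates by Maurey's sampling argument~\cite{Pisier}.

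Section~\ref{sec:prelim} fixes the geometric setting and the network classes. Section~\ref{sec:main} states the approximation results, Section~\ref{sec:bvp} applies them to learning with a physics-informed loss, and Section~\ref{sec:conclusion} lists some remaining questions. The two theorems are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Assumptions on Manifolds}
Let $\mathcal N$ be a smooth, closed, connected Riemannian manifold of dimension $d$, and let $\M$ be the closure of a nonempty open subset of $\mathcal N$. The case $\M=\mathcal N$ is included. A point is presented to the network through a map $\iota=(\iota_1,\dots,\iota_D):\mathcal N\to\R^D$. With $k_0=\lceil k\rceil+d+4$, we assume that for some $\kappa\ge1$,
\begin{equation}\label{eq:geometry}
\sum_{i=1}^D\|\iota_i\|_{\mathcal H^{k_0}(\mathcal N)}^2\le\kappa^2,
\qquad
|\iota(x)-\iota(x')|\ge\kappa^{-1}\dist(x,x')
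\end{equation}
for all $x,x'$ in the $\kappa^{-1}$-neighbourhood $\mathcal O$ of $\M$. We identify $x\in\M$ with $\iota(x)$. Every smooth compact submanifold of $\R^D$ satisfies \eqref{eq:geometry} for some $\kappa$; if it has a boundary, take its double as $\mathcal N$ and extend the inclusion smoothly. Our constants depend on $\iota$ only through $\kappa$, so they do not depend on $D$.

\subsection{Sobolev Functions on Manifolds}
The space $\W^{k,p}(\mathcal N)$ is defined by a fixed finite atlas and partition of unity. For noninteger $k$ we use the Slobodeckij norm, or the H\"older norm if $p=\infty$, and we put $\mathcal H^k=\W^{k,2}$. The space $\W^{k,p}(\M)$ consists of restrictions to $\M$, with the quotient norm. Throughout,
\begin{equation}\label{eq:indices}
1\le p,q\le\infty,\qquad s\ge0,\qquad k-s>d\,(1/p-1/q)_+ .
\end{equation}
This is the range in which $\W^{k,p}$ embeds compactly in $\W^{s,q}$. The error of a class $\mathcal F$ is
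\[
\mathcal E(\mathcal F)=\sup_{\|f\|_{\W^{k,p}(\M)}\le1}\ \inf_{F\in\mathcal F}\|f-F\|_{\W^{s,q}(\M)},
\]
where the norm is infinite if $F\notin\W^{s,q}(\M)$.

\subsection{The CNN Architecture}
Let $\sigma(t)=t_+$ and $\sigma_2(t)=t_+^2$ denote ReLU and ReQU, and fix a filter size $S\ge3$. The convolutional layers are
\[
F^{(0)}(x)=x,\qquad
F^{(l)}(x)=\sigma\bigl(w^{(l)}*F^{(l-1)}(x)-b^{(l)}\bigr)\in\R^{D+l(S-1)},\quad l=1,\dots,L.
\]
Here $(w*v)_i=\sum_jw_{i-j}v_j$, the filter $w^{(l)}$ is supported on $\{0,\dots,S-1\}$, and $b^{(l)}$ is a bias vector. Downsampling keeps the entries of $F^{(L)}(x)$ whose index is a multiple of $D$. These enter the \emph{head}, which has $L_0$ fully connected layers and an affine scalar output. As in the proofs of~\cite{ZS}, our construction uses ReQU throughout the head. Our lower bounds allow any mixture of ReLU and ReQU there.

We write $\mathcal S$ for the number of nonzero filter entries, biases and head weights, counting each layer separately and counting repeated values each time they occur. This is at least the parameter count of~\cite{ZS}. We also keep track of the parameters that depend on the target.

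\begin{definition}
A \emph{model with $P$ free parameters} consists of a fixed architecture and a set $\Theta\subset\R^P$, with every filter entry, bias and head weight prescribed as a constant or as an affine function of one coordinate of $\theta\in\Theta$. We identify it with the class $\{F_\theta:\theta\in\Theta\}$. It has \emph{precision $B$} if each coordinate of $\theta$ takes at most $2^B$ values; $B=\infty$ means no restriction. It is \emph{$A$-bounded} if its head has at most $A$ neurons and all filter entries, biases and weights lie in $[-A,A]$ for all $\theta\in\Theta$.
\end{definition}

A model may depend on the manifold, but not on $f$. Sharing of parameters is allowed. Ordinary networks are the case in which every entry is a separate free parameter.

\section{Main Simultaneous Approximation Results}\label{sec:main}
We begin with the upper bound. Put $w^\star=(1,1,-\frac12)$, padded with zeros if $S>3$.

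\begin{theorem}\label{thm:upper}
Assume \eqref{eq:geometry} and \eqref{eq:indices}. There is an integer $C$, independent of $D$ and $S$, such that for all integers $P,B\ge1$ there is a $C$-bounded model with $P$ free parameters and precision $B$ having the following properties.
\begin{enumerate}[(i)]
\item Every filter equals $w^\star$, and the free parameters enter only the convolutional biases. All biases and weights belong to $2^{-2B-C}\Z$.
\item The convolutional depth and the number of nonzero parameters satisfy
\[
L\le C\bigl(D+\sqrt P+B\bigr),\qquad \mathcal S\le C(D+P+B).
\]
\item For every $f$ with $\|f\|_{\W^{k,p}(\M)}\le1$ there is one $\theta\in\Theta$ such that
\[
\|f-F_\theta\|_{\W^{s',q}(\M)}\le C_{s'}(PB)^{-(k-s')/d}\qquad\text{for all }0\le s'\le s,
\]
where $C_{s'}$ is independent of $D$, $S$, $P$, $B$ and $f$.
\end{enumerate}
\end{theorem}

\begin{remark}
Any choice with $PB\ge N=\varepsilon^{-d/(k-s)}$ gives error $O(\varepsilon)$. Four choices are compared below with the earlier bounds, up to constant factors.
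\begin{center}\upshape
\begin{tabular}{lcccc}
\toprule
 & $P$ & $B$ & depth $L$ & parameters $\mathcal S$\\
\midrule
\cite[Theorem 2]{ZS} & $N$ & $\infty$ & $D^3N$ & $N$ (for fixed $D$)\\
\midrule
binary parameters & $N$ & $1$ & $D+N^{1/2}$ & $D+N$\\
least depth & $N^{2/3}$ & $N^{1/3}$ & $D+N^{1/3}$ & $D+N^{2/3}$\\
least size & $N^{1/2}$ & $N^{1/2}$ & $D+N^{1/2}$ & $D+N^{1/2}$\\
one free parameter & $1$ & $N$ & $D+N$ & $D+N$\\
\bottomrule
\end{tabular}
\end{center}
In each of the last four rows the head has bounded size. The restrictions $p=q=2$, $k>d/2$ and $\partial\M=\emptyset$ are also removed.
\end{remark}

We next show that the freedom to choose and train the filters does not improve these orders.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:geometry} and \eqref{eq:indices}, and fix $A\ge1$ and $S\ge3$. Let $L\ge2$ and $1\le P,D\le L^A$. Let $\mathcal F$ be a model with convolutional depth at most $L$, head depth at most $A\sqrt L$, head width at most $L^A$, and $P$ free parameters, of which at most $P'\le P$ enter the filters. Then
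\[
\mathcal E(\mathcal F)\ge c\,V^{-(k-s)/d}
\]
for each of the following values of $V$:
\begin{enumerate}[(a)]
\item $V=PB$, if $\mathcal F$ has precision $B\ge1$;
\item $V=PL$, if $\mathcal F$ is $A$-bounded;
\item $V=L\bigl(P+\sqrt{PP'\log L}\bigr)$, with no restriction on the size or precision of the weights.
\end{enumerate}
The constant $c>0$ is independent of $D,L,P,P',B$. Parts (b) and (c) also hold for unions of at most $2^{APL}$ such models.
\end{theorem}

Let $\mathcal E_A(L,P,B)$ be the infimum of $\mathcal E(\mathcal F)$ over all $A$-bounded models with convolutional depth at most $L$, at most $P$ free parameters, and precision $B$.

\begin{corollary}\label{cor:law}
Fix $A\ge3C$, with $C$ from Theorem~\ref{thm:upper}. For all $L\ge AD$, $P\ge1$ and $B\in\{1,2,\dots,\infty\}$,
\begin{equation}\label{eq:law}
\mathcal E_A(L,P,B)\asymp\bigl(\min\{P,L^2\}\,\min\{B,L\}\bigr)^{-(k-s)/d},
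\end{equation}
with constants independent of $D,L,P,B$. This order is attained with the filter $w^\star$ in every layer.
\end{corollary}

\begin{proof}
Put $\ell=\lfloor L/(3C)\rfloor\ge1$. Theorem~\ref{thm:upper}, applied with $\min\{P,\ell^2\}$ parameters of precision $\min\{B,\ell\}$, gives depth at most $L$ and the upper bound. A competing architecture has $O(L^2)$ entries in total, so it depends on $O(\min\{P,L^2\})$ free parameters. Discard the others and apply Theorem~\ref{thm:lower}(a) and~(b).
\end{proof}

\begin{remark}
The bound on the magnitude of the weights matters little. Since $P'\le SL$, parts (a) and (c) show that \eqref{eq:law} holds for arbitrarily large weights if $B\le L$, if $P\ge L\log L$, or if the filters do not depend on the target. In the remaining case the upper and lower bounds differ by at most a factor $(\log L)^{(k-s)/(2d)}$.
\end{remark}

\begin{remark}
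The additive term $D$ in the depth cannot be removed. Suppose that $\iota$ uses only the first $D_1$ coordinates. If $L(S-1)<D-D_1$, then no entry retained by downsampling depends on them, and every network is constant on $\M$.

The count $\mathcal S\asymp N^{1/2}$ is also optimal, for $A$-bounded networks and $\mathcal S\ge D$, even if the positions of the nonzero entries may depend on $f$. Indeed, a nonconstant network has $L\le\mathcal S$, and there are $2^{O(\mathcal S\log\mathcal S)}$ choices of architecture and positions. Theorem~\ref{thm:lower}(b) therefore applies with $P=L=\mathcal S$.
\end{remark}

\section{Application to Boundary Value Problems}\label{sec:bvp}
For $B=1$ the model of Theorem~\ref{thm:upper} has at most $2^P$ elements, which makes its statistical analysis short. Suppose that $\partial\M$ is smooth or empty. Let $\mathcal L$ be a linear differential operator of integer order $s<k$ with bounded coefficients, and let $\mathcal B$ be a continuous seminorm on $\mathcal H^s(\M)$ such that
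\begin{equation}\label{eq:stability}
\|u\|_{\mathcal H^s(\M)}^2\lesssim\|\mathcal Lu\|_{L^2(\M)}^2+\mathcal B(u)^2 .
\end{equation}
For a uniquely solvable second-order elliptic Dirichlet problem with smooth coefficients, one can take the $\mathcal H^{3/2}(\partial\M)$ trace norm, which is the untruncated boundary loss of~\cite{ZS}. Let $\|u^*\|_{\W^{k,\infty}(\M)}\le1$. We observe $Y_i=\mathcal Lu^*(X_i)+\xi_i$ for $i=1,\dots,n$, with independent uniform points $X_i$ and independent, identically distributed, bounded, centered noise. We assume that $\mathcal B(u-u^*)$ can be evaluated from the boundary data.

Take the model of Theorem~\ref{thm:upper} with $p=q=\infty$, $B=1$ and $P=\lceil n^{d/(2(k-s)+d)}\rceil$. Let $\mathcal G$ consist of its elements with $\W^{s,\infty}$ norm at most a constant large enough to include the approximants in part (iii). Define
\[
\widehat u\in\arg\min_{u\in\mathcal G}\ \frac1n\sum_{i=1}^n\bigl(\mathcal Lu(X_i)-Y_i\bigr)^2+\mathcal B(u-u^*)^2 .
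\]

\begin{corollary}
For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\widehat u-u^*\|_{\mathcal H^s(\M)}^2\lesssim n^{-\frac{2(k-s)}{2(k-s)+d}}+\frac tn .
\]
\end{corollary}

\begin{proof}
For $u\in\mathcal G$, the variable $(\mathcal Lu(X_1)-Y_1)^2-\xi_1^2$ is bounded, has mean $R(u)=\mathbb E|\mathcal L(u-u^*)(X_1)|^2$, and has variance $O(R(u))$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$ its empirical mean differs from $R(u)$ by at most $R(u)/2+O((P+t)/n)$ for all $u\in\mathcal G$. Comparing $\widehat u$ with the approximant of $u^*$ gives
$R(\widehat u)+\mathcal B(\widehat u-u^*)^2\lesssim P^{-2(k-s)/d}+(P+t)/n$. Now use \eqref{eq:stability}.
\end{proof}

\begin{remark}
When $s=0$, $\mathcal L$ is the identity and $\mathcal B=0$, this is the minimax rate of nonparametric regression~\cite{Stone}. The obstruction described in~\cite{ZS} therefore comes from the factorization method and is not inherent in single-channel networks.
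\end{remark}

\section{Conclusion}\label{sec:conclusion}
We determined the order of simultaneous approximation by bounded single-channel CNNs on compact manifolds, jointly in depth, free parameters and precision. One three-entry filter attains it, and the ambient dimension contributes only an additive term to the depth.

The result concerns representation. The precision $B$ refers to the stored weights, while the activations are computed exactly. The map $f\mapsto\theta$ is discontinuous, as it must be when $P\ll N$~\cite{DHM}, and we make no claim about gradient training. It remains open to determine the rates under rounded arithmetic, to characterize the filters that can replace $w^\star$, and to remove the logarithm from Theorem~\ref{thm:lower}(c).

\section*{Appendix}
\appendix
\section{Notations}\label{app:notation}
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\mathcal N,\M,\kappa,k,s,p,q$. They may also depend on $s'$ in estimates of order $s'$, and on $A,S$ in Appendix~\ref{app:lower}. They never depend on $D,L,P,B$ or the target. A \emph{short dyadic} is an element of $2^{-c}\Z\cap[-c,c]$ for such a constant integer $c$. The clipping function is
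\[
\cl(t)=\min\{t_+,1\}=\sigma(1-\sigma(1-t)).
\]
Both $\cl$ and $\dist(\cdot,\Z)$ act on vectors coordinatewise. The \emph{code} of a binary string is
\[
\langle a_1\cdots a_m\rangle=\sum_{i=1}^m(2a_i+1)4^{-i}\in[0,1).
\]

Let $r\ge3$ be the least odd integer with $r\ge k+1$, and put $r'=(r+1)/2$. The function
\[
\varphi(y)=\prod_{j=1}^d\ \sum_{i=0}^{r+1}(-1)^i\binom{r+1}{i}(y_j+r'-i)_+^r
\]
is a multiple of the centered tensor-product B-spline of degree $r$. It is even in each variable and vanishes outside $(-r',r')^d$. Put $\Omega=[0,1]^d$ and $\varphi_{\ell,\nu}=\varphi(2^\ell\cdot-\nu)$, where $\nu\in\Z^d$ ranges over the $O(2^{\ell d})$ indices for which this function does not vanish identically on $\Omega$. By the spline characterization of Besov spaces~\cite{DP} and the embedding $W^{k,p}\subset B^k_{p,\infty}$, every $g\in W^{k,p}(\Omega)$ has an $L^p$-convergent expansion
\begin{equation}\label{eq:expansion}
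g=\sum_{\ell\ge0}\sum_\nu c_{\ell,\nu}\varphi_{\ell,\nu},\qquad
\|c_\ell\|_p\lesssim2^{-\ell(k-d/p)}\|g\|_{W^{k,p}(\Omega)} .
\end{equation}
Scaling and bounded overlap, with interpolation for fractional orders, give
\begin{equation}\label{eq:bernstein}
\Bigl\|\sum_\nu c_\nu\varphi_{\ell,\nu}\Bigr\|_{W^{s',q}(\Omega)}\lesssim2^{\ell(s'-d/q)}\|c\|_q,\qquad0\le s'\le s .
\end{equation}

An \emph{array program} acts on cells $i=0,\dots,W$. Cell $i$ holds a vector $u_i\in[0,1]^R$ of $R=O(1)$ \emph{registers}. A step updates all cells at once by
\begin{equation}\label{eq:step}
u_i\leftarrow\cl\bigl(A_-u_{i-1}+A_0u_i+A_+u_{i+1}+\beta_i\bigr),\qquad u_{-1}=u_{W+1}=0 .
\end{equation}
The matrices have short dyadic entries and are common to all cells. The vectors $\beta_i$ are $O(1)$ and may depend on the cell. Both may change from step to step, but neither depends on the input $x$.

\section{Supplement for approximation error analysis}\label{app:upper}
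\subsection{Proof of Theorem~\ref{thm:upper}}
The proof uses four lemmas, which are established in the following subsections. The first reduces the problem to the cube.

\begin{lemma}\label{lem:charts}
There are a set $J\subset\{1,\dots,D+2\}$ with $|J|\lesssim1$ and integers $0\le e_i\lesssim\log(D+2)$ such that
$\Phi(x)=\bigl(2^{e_i}(w^\star*x)_i\bigr)_{i\in J}$
is $O(1)$ on $\M$ and has the following property. There are $K\lesssim1$ affine maps $\psi_j:\R^J\to\R^d$ and functions $\chi_j(\xi)=(\delta^2-|\xi-c_j|^2)_+^{r+1}$, all with short dyadic coefficients, such that every $f$ in the unit ball of $\W^{k,p}(\M)$ admits functions $g_j$ with $\|g_j\|_{W^{k,p}(\Omega)}\lesssim1$ and
\[
\Bigl\|f-\sum_{j=1}^K\chi_j(\Phi)\,g_j^*\bigl(\cl\psi_j(\Phi)\bigr)\Bigr\|_{\W^{s',q}(\M)}
\lesssim\sum_{j=1}^K\|g_j-g_j^*\|_{W^{s',q}(\Omega)}
\]
for all continuous $g_j^*$ and all $0\le s'\le s$.
\end{lemma}

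The second provides a code of optimal length that can be decoded locally.

\begin{lemma}\label{lem:code}
There are constant integers $\Gamma,C_1$ and a multitape Turing machine with the following property. Let $n$ be sufficiently large, $N=2^{nd}$ and $H=C_1n$. For every $g$ with $\|g\|_{W^{k,p}(\Omega)}\lesssim1$ there are a spline $g^*=\sum_\nu\gamma_\nu\varphi_{\Gamma n,\nu}$ and a binary string $Z$ of length $C_1N$ such that:
\begin{enumerate}[(i)]
\item $\|g-g^*\|_{W^{s',q}(\Omega)}\lesssim N^{-(k-s')/d}$ for $0\le s'\le s$;
\item $2^H\gamma_\nu\in\Z$ and $|\gamma_\nu|<2^H$;
\item given $n$ and $\nu$, the machine computes $\gamma_\nu$ in $O(N^{1/3})$ moves, requesting $O(1)$ substrings of $Z$, each of length at most $N^{1/3}$.
\end{enumerate}
\end{lemma}

The third shows that an array program can run this decoder and answer its requests.

\begin{lemma}\label{lem:memory}
Cell $0$ of an array program can simulate a fixed multitape Turing machine with $O(1)$ steps per move, holding strings by their codes. Moreover, let $T\ge\sqrt P$ be a multiple of $B$ and let $W=\lceil P/T\rceil$. Let $Z=Z_1\cdots Z_P$ consist of $P$ blocks of $B$ bits, and put $\theta_j=\langle Z_j\rangle$. There is a program of $O(T)$ steps that delivers to cell $0$ any substring of $Z$ of length at most $T$ whose position and length are held there in binary. Each entry of each $\beta_i$ is a short dyadic, possibly plus one $\theta_j$ or plus $\langle0^B\rangle$. Nothing else in the program depends on $Z$.
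\end{lemma}

The fourth realizes array programs with the filter $w^\star$.

\begin{lemma}\label{lem:filter}
Let $J$ be as above, and let $c\ge1$ be a constant integer with $|(w^\star*x)_i|\le2^{c-1}$ for $i\in J$ and $x\in\M$. Consider an array program with $W+1\ge2$ cells and $T'\ge1$ steps, started with the numbers $\frac12+2^{-c}(w^\star*x)_i$, $i\in J$, in cell $0$ and with all other registers zero. For every $H\ge1$ there are a number $\alpha\in[2^H,2^{H+1}]$, depending only on $H$, and $O(D+W+T'+H)$ convolutional layers with filter $w^\star$, such that the downsampled output contains the final registers of cell $0$, with any prescribed ones multiplied by $\alpha$. There are $O(D+WT'+H)$ nonzero biases. Each is a short dyadic independent of the $\beta_i$, possibly plus one entry of some $\beta_i$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose the largest $n$ with $KC_12^{nd}\le PB$. If there is no such $n$ large enough for Lemma~\ref{lem:code}, then $PB\lesssim1$ and the zero network suffices. Otherwise $N=2^{nd}\asymp PB$. Put
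\[
M=2^{\Gamma n},\qquad T=B\bigl\lceil(D+\sqrt P)/B\bigr\rceil,\qquad W=\lceil P/T\rceil .
\]
Then $\max\{D,\sqrt P,B\}\le T\le D+\sqrt P+B$. Hence $W\le T$, $N^{1/3}\le T$ and $n^2\lesssim T$.

Let $\alpha$ be given by Lemma~\ref{lem:filter} for $H=C_1n$. Apply Lemma~\ref{lem:charts} to $2^Hf/\alpha$, which lies in the unit ball, and apply Lemma~\ref{lem:code} to each $g_j$. This gives splines $g_j^*$ with coefficients $\gamma_{j,\nu}$, and $K$ strings. Concatenate the strings, pad the result to length $PB$, and let $\theta_1,\dots,\theta_P$ be the codes of its $B$-bit blocks. Each $\theta_j$ lies in a fixed subset of $4^{-B}\Z\cap[0,1]$ with $2^B$ elements. By the two lemmas,
\begin{equation}\label{eq:target}
F(x)=\alpha2^{-H}\sum_{j=1}^K\chi_j(\Phi(x))\,g_j^*(y_j),\qquad y_j=\cl\psi_j(\Phi(x)),
\end{equation}
satisfies (iii). We realize $F$ exactly on $\M$.

\emph{(a) Separating the splines.} Fix a power of two $\varrho\ge4r'$. For $\mu\in\{1,\dots,\varrho\}^d$ put $t_{j\mu}=(My_j+\mu)/\varrho$. Every $\nu\in\Z^d$ is uniquely of the form $\varrho a-\mu$ with $a\in\Z^d$, and $\varphi(My_j-\nu)=\varphi(\varrho(t_{j\mu}-a))$ vanishes unless $|t_{j\mu}-a|_\infty<\frac14$. If $a_{j\mu}$ is an integer vector nearest to $t_{j\mu}$, it follows that
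\begin{equation}\label{eq:residues}
g_j^*(y_j)=\sum_\mu\gamma_{j,\varrho a_{j\mu}-\mu}\ \varphi\bigl(\varrho\dist(t_{j\mu},\Z)\bigr).
\end{equation}
Call $(j,\mu)$ \emph{active at $x$} if the last factor is nonzero. The coefficient needs to be correct only for active pairs.

\emph{(b) Local coordinates.} In cell $0$, repeating $v\leftarrow2v-\frac12$ exactly $e_i$ times produces $\frac12+2^{-c}\Phi_i(x)$. We take $c$ large enough that no clipping occurs. One further step gives each $y_j$. Repeated halving gives $1/M$, and hence $t_{j\mu}/M$ and $(t_{j\mu}+\frac12)/M$, which lie in $[0,1)^d$ for large $n$. The $m$-th iterate of the tent map $v\mapsto\cl(2v)-\cl(2v-1)$ is $2\dist(2^{m-1}v,\Z)$; compare~\cite{Tel}. Thus $\Gamma n+1$ iterations give $2\dist(t_{j\mu},\Z)$ exactly, for every $x$.

\emph{(c) Coefficients.} Start with a coordinate $v$ of $(t_{j\mu}+\frac12)/M$ and repeat the following $\Gamma n$ times:
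\[
z\leftarrow\cl\bigl(4M(v-\tfrac12)\bigr),\qquad v\leftarrow\cl(2v-z).
\]
The first assignment takes $O(n)$ clipped doublings. If $(j,\mu)$ is active, the initial value of $Mv$ has distance more than $\frac14$ from $\Z$. Inductively, $|v-\frac12|\ge1/(4M)$ in each round, so the successive $z$ are the binary digits of the corresponding coordinate of $a_{j\mu}$.

Pass these digits to the decoder of Lemma~\ref{lem:code} for the index $\varrho a_{j\mu}-\mu$, shifting its requests to the $j$-th string. To keep the schedule independent of $x$, alternate a bounded number of times between $O(T)$ moves of the machine and one read from Lemma~\ref{lem:memory}. The machine idles while it waits and after it has finished. Let it output the $2H$ binary digits of the positive and negative parts of $2^H\gamma_{j,\varrho a_{j\mu}-\mu}$. Starting from $v=0$, apply $v\leftarrow(v+z)/2$ to these digits $z$, least significant first. This gives registers $v_{j\mu}^\pm$ with
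\[
v_{j\mu}^+-v_{j\mu}^-=2^{-H}\gamma_{j,\varrho a_{j\mu}-\mu}\qquad\text{whenever $(j,\mu)$ is active.}
\]
For an inactive pair these registers hold some numbers in $[0,1]$. The working registers are reset between pairs, so no other pair is affected.

\emph{(d) The head.} The whole program has $O(T)$ steps. By Lemma~\ref{lem:filter}, the head receives $\frac12+2^{-c}\Phi(x)$, $2\dist(t_{j\mu},\Z)$ and $\alpha v^\pm_{j\mu}$. It computes
\[
\sum_{j,\mu}\chi_j(\Phi(x))\,(\alpha v_{j\mu}^+-\alpha v_{j\mu}^-)\,\varphi\bigl(\varrho\dist(t_{j\mu},\Z)\bigr),
\]
which equals \eqref{eq:target} by \eqref{eq:residues}. The identities $u^2=\sigma_2(u)+\sigma_2(-u)$, $4uv=(u+v)^2-(u-v)^2$, $u=u\cdot1$ and $u_+^m=\sigma_2(u)u^{m-2}$ realize this expression with $O(1)$ ReQU neurons and $O(1)$ nonzero weights, all short dyadic.

The convolutional depth is $O(T)$, and $\mathcal S\lesssim T+WT\lesssim D+P+B$. Property (i) and the bound on the weights follow from Lemmas~\ref{lem:memory} and~\ref{lem:filter}.
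\end{proof}

\subsection{Reduction to finitely many coordinates}
\begin{proof}[Proof of Lemma~\ref{lem:charts}]
The roots of $1+z-z^2/2$ are $1\pm\sqrt3$, so its modulus on the unit circle lies between $1/5$ and $3$. By Parseval's identity, $u=w^\star*\iota$ satisfies \eqref{eq:geometry} with $5\kappa$ in place of $\kappa$. With norms taken in $\mathcal H^{k_0}(\mathcal N)$, define probabilities
\[
\pi_i=\frac{\|u_i\|^2}{2\sum_j\|u_j\|^2}+\frac1{2(D+2)},\qquad i=1,\dots,D+2 .
\]
Draw $D_0$ independent indices from $\pi$, and let $n_i$ be the multiplicity of $i$. In the Hilbert tensor product, each $\pi_i^{-1}u_i\otimes u_i$ has norm $O(1)$. Computing the variance of the sample mean shows that some outcome satisfies
\[
\Bigl\|\frac1{D_0}\sum_i\frac{n_i}{\pi_i}u_i\otimes u_i-\sum_iu_i\otimes u_i\Bigr\|\lesssim D_0^{-1/2}.
\]
The functional $v\mapsto v(x)-v(x')$ has norm $O(\dist(x,x'))$. Apply its tensor square and take $D_0$ to be a large constant. We obtain
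\[
\sum_i\frac{n_i}{\pi_i}|u_i(x)-u_i(x')|^2\gtrsim\dist(x,x')^2\quad(x,x'\in\mathcal O),
\qquad
\sum_i\frac{n_i}{\pi_i}\|u_i\|^2\lesssim1 .
\]
Let $J=\{i:n_i>0\}$, and let $2^{e_i}$ be $\sqrt{n_i/\pi_i}$ rounded up to a power of two. Since $\mathcal H^{k_0}\subset C^{r+1}$, we have $\|\Phi\|_{C^{r+1}}\lesssim1$ and $|\Phi(x)-\Phi(x')|\ge c_0\dist(x,x')$ on $\mathcal O$, for a constant $c_0>0$.

For $z\in\M$, the differential $d\Phi_z$ in normal coordinates has a left inverse of norm at most $1/c_0$. Rounding it gives a short dyadic matrix $A_z$ with $\|A_z\,d\Phi_z-I\|\le\frac14$. There is a constant $\rho\le\min\{\frac18,\kappa^{-1}\}$ such that the derivative of $A_z\Phi$ in these coordinates is within $\frac12$ of $I$ on the geodesic ball $U_z$ of radius $\rho$. Choose a constant power of two $\delta\le c_0\rho/4$ and a short dyadic vector $c_z$ with $|c_z-\Phi(z)|\le\delta/4$ and $|A_z(c_z-\Phi(z))|\le\frac18$. Put
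\[
\psi_z(\xi)=A_z(\xi-c_z)+\tfrac12\mathbf 1,\qquad\chi_z(\xi)=(\delta^2-|\xi-c_z|^2)_+^{r+1}.
\]
Then $\psi_z\circ\Phi$ maps $U_z$ diffeomorphically into $(0,1)^d$, with uniform $C^{r+1}$ bounds for the map and its inverse. On $\mathcal O$, the $C^r$ function $\chi_z\circ\Phi$ vanishes at distance at least $\rho/2$ from $z$. It is bounded below by a positive constant on a ball of constant radius $\rho'$ about $z$.

Cover $\M$ by $K\lesssim1$ balls of radius $\rho'$ centered at points $z_j\in\M$, and write $j$ for $z_j$. Choose smooth functions $\zeta_j$, compactly supported in these balls, with sum $1$ on $\M$. For an extension $\tilde f$ of $f$ of norm at most $2$, put
\[
g_j=\frac{\zeta_j\tilde f}{\chi_j\circ\Phi}\circ\bigl(\psi_j\circ\Phi|_{U_j}\bigr)^{-1},
\]
extended by zero. The error in the lemma is the restriction to $\M$ of
\[
\sum_j\mathbf 1_{U_j}\,\chi_j(\Phi)\,(g_j-g_j^*)(\psi_j(\Phi)).
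\]
Multiplication by $C^r$ functions and $C^{r+1}$ changes of variables are bounded on Sobolev spaces of order at most $r-1$, and all supports stay a fixed distance from $\partial U_j$. Since $k\le r-1$, both estimates follow.
\end{proof}

\subsection{A locally decodable spline code}
\begin{proof}[Proof of Lemma~\ref{lem:code}]
The coefficient bound in \eqref{eq:expansion} persists when $p$ is decreased. We may therefore assume that $p\le q$, $p<\infty$, and $2\zeta:=k-s-d/p+d/q>0$. Put $\tau=k-d/p-\zeta$ and fix an integer $\Gamma\ge\max\{1,k/(2\zeta)\}$.

\emph{(a) Quantization.} For $0\le\ell\le\Gamma n$ write $j=|\ell-n|$, and choose a power of two
\[
\delta_\ell\asymp
\begin{cases}2^{-nk-j},&\ell\le n,\\ 2^{-nk-\tau j},&\ell>n.\end{cases}
\]
Let $a_{\ell,\nu}$ be $c_{\ell,\nu}/\delta_\ell$ rounded toward zero, and set $g^*=\sum_{\ell\le\Gamma n}\delta_\ell\sum_\nu a_{\ell,\nu}\varphi_{\ell,\nu}$. Each coefficient error is at most $\min\{\delta_\ell,|c_{\ell,\nu}|\}$. By \eqref{eq:bernstein}, a level $\ell\le n$ contributes $O(2^{\ell s'}\delta_\ell)=O(2^{-n(k-s')-j})$ to the $W^{s',q}$ error. Since $\tau(1-p/q)+kp/q\ge s+\zeta$, a level $n<\ell\le\Gamma n$ contributes at most a constant times
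\[
2^{\ell(s'-d/q)}\delta_\ell^{1-p/q}\|c_\ell\|_p^{p/q}\lesssim2^{-n(k-s')-\zeta j}.
\]
The omitted levels contribute $O(\sum_{\ell>\Gamma n}2^{-2\zeta\ell})=O(2^{-nk})$. This proves (i). The two-scale relation for B-splines has fixed dyadic coefficients. Using it $O(n)$ times expresses $g^*$ at level $\Gamma n$ and proves (ii).

\emph{(b) Total length.} Order the dyadic subcubes of $\Omega$ at each level lexicographically by their paths in the dyadic tree. The descendants of a cube at any given level are then consecutive. For a cube $Q$ of level $\ell$, let $a_Q$ list the $(r+1)^d$ integers $a_{\ell,\nu}$ whose splines do not vanish identically on $Q$. Call $Q$ \emph{occupied} if $a_Q\ne0$, and let $m_\ell$ be the number of occupied cubes. Because the entries are integers,
\[
m_\ell\le\sum_Q|a_Q|_1\lesssim\|a_\ell\|_p^p\le\delta_\ell^{-p}\|c_\ell\|_p^p\lesssim
\begin{cases}N2^{(k+1)pj},&\ell\le n,\\ N2^{-\zeta pj},&\ell>n.\end{cases}
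\]
Also $m_\ell\le2^{\ell d}$. Hence, for positive constants $c',c''$,
\[
m_\ell\lesssim N2^{-c'j},\qquad X_\ell:=2^{\ell d}+\sum_Q|a_Q|_1\lesssim N2^{c''j}.
\]
The \emph{record} of an occupied cube consists of $a_Q$ and the difference between its index and that of the preceding occupied cube of the same level, or its own index if there is none. Write each integer $z$ in a self-delimiting form with $O(\log(2+|z|))$ bits. Each record has $O(n)$ bits. By concavity, and because $m\log(2+X/m)$ increases with $m$, the records of level $\ell$ have total length
\[
O\bigl(m_\ell\log(2+X_\ell/m_\ell)\bigr)=O\bigl(N2^{-c'j}(1+j)\bigr).
\]
All records together therefore take $O(N)$ bits.

\emph{(c) Pages.} Let $\Lambda=2^{\lceil nd/h\rceil}$, with a constant integer $h$ to be chosen. For large $n$, $\Lambda$ exceeds any fixed multiple of $n^2$. Charge the length of each record to the first descendant of its cube at the finest level $\Gamma n$. Each finest cube is charged $O(n^2)$. A greedy partition of the finest cubes into consecutive intervals gives $O(N/\Lambda)$ intervals, each of charge at most $2\Lambda$.

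For each interval $I$ we write a \emph{page}. At a given level, the occupied cubes containing a member of $I$ are consecutive among the occupied cubes. All of them except possibly the first are charged to $I$. For each level, the page lists $\log_2\delta_\ell$, the number of these cubes, the index of the first, and their records. Its length is at most $2\Lambda+O(n^2)\le3\Lambda$.

Make the pages the leaves of a search tree by repeatedly grouping $\lfloor\sqrt\Lambda\rfloor$ consecutive nodes. An internal node lists the address and the first finest cube of each child, using $O(n\sqrt\Lambda)\le3\Lambda$ bits. The tree has height $O(h)$ and $O(N/\Lambda+h)$ nodes. Pad all nodes to length $3\Lambda$ and concatenate them, root first. After further padding this is the string $Z$, of length $C_1N$.

\emph{(d) Decoding.} Given $\nu$, choose a finest cube on which $\varphi_{\Gamma n,\nu}$ does not vanish identically. Descending the tree locates its page with $O(h)$ requests of length $3\Lambda$. The page determines $a_{Q_\ell}$ for the whole chain $Q_0\supset\dots\supset Q_{\Gamma n}$ ending at that cube. Let $v_\ell$ list the level-$\ell$ spline coefficients on $Q_\ell$ of the sum of levels $0,\dots,\ell$ of $g^*$. The two-scale relation gives
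\[
v_0=\delta_0a_{Q_0},\qquad v_{\ell+1}=G_\ell v_\ell+\delta_{\ell+1}a_{Q_{\ell+1}},
\]
where $G_\ell$ is one of $2^d$ fixed dyadic matrices, determined by the position of $Q_{\ell+1}$ in $Q_\ell$. The number $\gamma_\nu$ is an entry of $v_{\Gamma n}$. Parsing a node and carrying out this recursion on $O(n)$-bit numbers take time polynomial in $\Lambda$, with a degree independent of $h$. Since $\Lambda\le2N^{1/h}$, a sufficiently large $h$ gives (iii).
\end{proof}

\subsection{Reading the stored parameters}
\begin{proof}[Proof of Lemma~\ref{lem:memory}]
Following~\cite{SS}, regard $v=\langle a_1\cdots a_m\rangle$ as a stack. Then $\operatorname{top}(v)=\cl(4v-2)$ is $a_1$, or $0$ for the empty stack, and $\cl(4v)$ tests whether the stack is nonempty. Pushing $a$ gives $(v+2a+1)/4$, and popping gives $\cl(4v-2\operatorname{top}(v)-1)$. For a bit $e$ and $v_0,v_1\in[0,1]$, we have
\[
v_e=\cl(v_1+e-1)+\cl(v_0-e),
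\]
which provides conditional assignments and Boolean gates. With two stacks per tape and finitely many bits for the state, one move of a Turing machine takes $O(1)$ steps. These steps have $A_\pm=0$, so the values they produce in other cells do not affect cell $0$. Fixed integers such as $T$, $B$ and $n$ are supplied by pushing their digits.

Pad $Z$ with zeros to length $WTB$ and cut it into $WB$ words $Z^{i,\rho}$ of $T$ bits, where $1\le i\le W$ and $0\le\rho<B$. For $0\le a<T/B$, let $\vartheta_{i,\rho+aB}$ be the code of block number $a$ of $Z^{i,\rho}$. This defines $\vartheta_{i,t}$ for $0\le t<T$. Each is some $\theta_j$ or $\langle0^B\rangle$, and
\begin{equation}\label{eq:word}
\sum_{t\equiv\rho\ (\mathrm{mod}\ B)}4^{-t}\vartheta_{i,t}=4^{-\rho}\langle Z^{i,\rho}\rangle .
\end{equation}
The requested substring lies in at most two words. A Turing machine can find their indices, and later cut out the substring, in $O(T)$ moves. Indeed, the address arithmetic involves $O(\log T)$ bits, and a number of size $O(T)$ is converted to unary in $O(T)$ moves by repeated doubling. It remains to read one word $Z^{i^*,\rho}$.

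In $O(T)$ steps, cell $0$ prepares the stacks $y=\langle0^{i^*-1}1\rangle$ and $z=\langle e_{T-1}\cdots e_0\rangle$, where $e_t=1$ exactly when $t\equiv\rho\pmod B$. The vectors $\beta_i$ are used to clear $y,z$ in all other cells. Three further registers $z',v,v'$ are cleared in all cells. We then run three phases.
\begin{enumerate}
\item Repeat $W$ times: each cell takes $(y,z)$ from its left neighbour, copies $z$ into $z'$ if $\operatorname{top}(y)=1$, and pops $y$. Afterwards $z'$ holds the original $z$ in cell $i^*$ and is empty elsewhere.
\item For $t=T-1,\dots,0$, each cell $i$ performs
\[
v\leftarrow\cl\Bigl(\tfrac14v+\cl\bigl(\vartheta_{i,t}+\operatorname{top}(z')-1\bigr)\Bigr)
\]
and pops $z'$; here $\vartheta_{0,t}=0$. The argument of the outer clipping is a scaled code of a suffix of a word, so it lies in $[0,1)$. At the end $v$ equals \eqref{eq:word} in cell $i^*$ and zero elsewhere.
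\item Repeat $W$ times: each cell takes $v$ from its right neighbour and adds it to $v'$. Cell $0$ now holds \eqref{eq:word} in $v'$.
\end{enumerate}
Finally, $B$ conditional multiplications by $4$, controlled by the stack $\langle1^\rho\rangle$, remove the factor $4^{-\rho}$. Since $W,B\le T$, the read takes $O(T)$ steps.
\end{proof}

\subsection{Computing with one filter}
\begin{proof}[Proof of Lemma~\ref{lem:filter}]
\emph{(a) Tokens and moves.} A \emph{configuration} is a finite set $I$ of positions, independent of the input and of the $\beta_i$, together with a vector $v$ supported on $I$. We call the entries $v_i$, $i\in I$, \emph{tokens}. Until the amplification in (e), all tokens will be bounded in modulus by a constant integer $E$. A layer represents the configuration if its output is $v+\lambda\mathbf 1_I$, with a known offset $\lambda\in\{0,E\}$.

A \emph{move} replaces $v$ by $(w^\star*v+\beta)\mathbf 1_{I'}$, optionally followed by $\sigma$, where $I'$ is any set of positions in the next layer. One layer with filter $w^\star$ realizes it. Take $\lambda'=0$ if $\sigma$ is to be applied and $\lambda'=E$ otherwise, and use the bias
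\[
b_i=\begin{cases}
\lambda(w^\star*\mathbf 1_I)_i-\beta_i-\lambda',&i\in I',\\
4E,&i\in(I+\{0,1,2\})\setminus I',\\
0,&\text{otherwise.}
\end{cases}
\]
At most $3|I|+|I'|$ of these entries are nonzero. The width grows by at least two per layer, so the positions $I+\{0,1,2\}$ are always available.

Call a configuration \emph{separated} if its gaps are at least $3$. Each token $a$ then produces $(a,a,-a/2)$ without interference, so it can stay or advance by one position. Suppose that $(i_m)$ and $(i_m')$ are increasing separated sequences with $i_m'\ge i_m$. The positions $\min\{i_m+t,i_m'\}$ are separated for every $t$. We can thus \emph{translate} the tokens from $(i_m)$ to $(i'_m)$ in $\max_m(i_m'-i_m)$ layers, and let them wait as long as needed.

\emph{(b) Dyadic linear maps.} Translations create room to operate on some neighbouring tokens while the others wait. Keeping the third entry of $(a,a,-a/2)$ multiplies a token by $-\frac12$. Keeping the first two and convolving again gives
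\[
(a,\ 2a,\ a/2,\ -a/2).
\]
The second entry doubles the token, so we can multiply by any $\pm2^m$, $m\in\Z$. The first and fourth entries are separated, so after rescaling we can duplicate a token. If $a,b$ are at distance $3$, advance $a$ once and convolve again. The result is
\[
(a,\ a,\ b-a/2,\ b,\ -b/2).
\]
Keeping the middle entry, after a preliminary scaling of $a$ by $-2$, adds two neighbours. Neighbours can also be exchanged:
\[
(a,b)\to(a,a,b,b)\to(a,a+b,b)\to(-a,a+b,a+b,-b)\to(b,a).
\]
Tokens can be deleted, and zero tokens created, by the choice of $I'$. Consequently every matrix with dyadic entries is realized by finitely many moves between separated configurations. Only finitely many matrices of bounded size have short dyadic entries. For all of these, with input tokens at spacing $3$, the number of layers, the space used and the growth of the intermediate values are bounded by a constant.

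\emph{(c) Loading.} Regard the input $x$ as a configuration with offset $0$. The first move takes $I'=J$. The resulting tokens need not be separated. For $m=1,\dots,|J|-1$, make a move that keeps the first $m$ positions and advances the others by two. The new token at a kept position $i$ is $v_i+v_{i-1}-v_{i-2}/2$. At an advanced position $i+2$ it is $-v_i/2+v_{i+1}+v_{i+2}$. The move is therefore block diagonal, with triangular blocks whose diagonal entries are $1$ and $-\frac12$, respectively. In particular, its inverse has short dyadic entries.

After these moves the tokens are separated. Translate them to spacing $3$ in $O(D)$ layers, and use (b) to undo the linear transformations. Scaling by $2^{-c}$ and adding $\frac12$ gives the initial registers. Wait $O(W)$ layers to gain width, and create the remaining registers as zero tokens. Register $m$ of cell $i$ is placed at position $o+Qi+3m$, where $o$ is a common origin and $Q$ is a large constant.

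\emph{(d) One step of the program.} In all cells in parallel, use (b) to replace $u_i$ by $(A_+u_i,A_0u_i,A_-u_i)$. For large $Q$ the cells do not interfere. Delete $A_+u_0$ and $A_-u_W$. The groups $A_-u_{i-1}$, $A_0u_i$ and $A_+u_{i+1}$ are now consecutive, with one group absent for each end cell. Translate them to spacing $3$, starting at $o+Q(i+2)$, and compute the negative of their sum by (b). Add $1-\beta_i$ and apply $\sigma$; then negate, add $1$, and apply $\sigma$ again. The result is \eqref{eq:step}. A last translation restores the layout, with $o$ replaced by $o+3Q$. One step thus costs $O(1)$ layers and $O(W)$ nonzero biases. The registers return to $[0,1]$ after each step, so one constant $E$ bounds all tokens.

\emph{(e) Unloading.} Let $\Psi_0$ be the unit impulse at $0$ and $\Psi_{m+1}=\sigma(w^\star*\Psi_m)$. Then $\Psi_m$ is supported on $\{0,\dots,2m\}$. Since the entries of $w^\star$ sum to $3/2$, the entries of $\Psi_m$ sum to at least $(3/2)^m$. The largest entry at most doubles in each step. Hence for some $m=O(H)$ and some $i^*$ we have $\alpha:=(\Psi_m)_{i^*}\in[2^H,2^{H+1}]$.

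Delete all tokens outside cell $0$. In $O(D+H)$ layers, translate the remaining ones to positions more than $2m+2$ apart and remove the offset. Place those to be amplified at positions congruent to $-i^*$ modulo $D$, and the others at multiples of $D$. Now run $m$ further layers. The latter tokens wait, while the biases around the former are zero. By positive homogeneity, such a token $v\ge0$ becomes a translate of $v\Psi_m$, whose entry $\alpha v$ lies at a multiple of $D$. All required values therefore survive downsampling. Adding the costs of (c)--(e) completes the proof.
\end{proof}

\section{Supplement for lower bound analysis}\label{app:lower}
\subsection{Proof of Theorem~\ref{thm:lower}}
We use a count of sign vectors, proved in the next subsection.

\begin{lemma}\label{lem:signs}
Let $\mathcal F$ and $V$ be as in Theorem~\ref{thm:lower}(c), and let $m\ge2$. Fix $O(m)$ inputs and $m$ affine functions of the network outputs at these inputs. The number of vectors in $\{-1,1\}^m$ that occur as the strict signs of these functions is at most $\exp\bigl(O(V+P\sqrt L\log m)\bigr)$.
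\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We average over translated grids, as in~\cite{Siegel}, and use finite differences to handle the derivatives. Work in a chart that identifies a subset of the interior of $\M$ with a neighbourhood of $\Omega$. For a large constant $K$, put
\[
\rho=\lfloor s\rfloor+1,\qquad n=\lceil(KV)^{1/d}\rceil,\qquad m=n^d,\qquad h=\frac1{(\rho+1)n}.
\]
Choose $\phi\in C_c^\infty((0,1)^d)$ equal to $1$ on $\Omega'=[\frac14,\frac34]^d$. For signs $\epsilon=(\epsilon_\nu)$ indexed by $\nu\in\{0,\dots,n-1\}^d$, let
\[
f_\epsilon(y)=c_0h^k\sum_\nu\epsilon_\nu\,\phi\bigl((y-\nu/n)/h\bigr).
\]
For a small constant $c_0$, all $f_\epsilon$ lie in the unit ball of $\W^{k,p}(\M)$. Define
$\Delta u(y)=\sum_{i=0}^\rho(-1)^i\binom\rho iu(y+ih\mathbf e_1)$
and $y_\nu(z)=\nu/n+hz$ for $z\in\Omega'$. Only the term $i=0$ meets a bump, so $\Delta f_\epsilon(y_\nu(z))=c_0h^k\epsilon_\nu$. The standard estimate for the modulus of smoothness gives
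\begin{equation}\label{eq:difference}
h^d\sum_\nu\int_{\Omega'}|\Delta u(y_\nu(z))|\,dz\lesssim h^s\|u\|_{\W^{s,q}(\M)} .
\end{equation}

Suppose that $\mathcal E(\mathcal F)<c_1h^{k-s}$, and choose $F_\epsilon\in\mathcal F$ within this distance of $f_\epsilon$. Call $\nu$ \emph{bad} for $(\epsilon,z)$ if $|\Delta(f_\epsilon-F_\epsilon)(y_\nu(z))|\ge c_0h^k/2$. By \eqref{eq:difference}, for a small $c_1$ independent of $K$, the mean number of bad indices over $(\epsilon,z)$ is at most $m/16$. Hence there is a $z$ for which at least half of the $\epsilon$ have at most $m/8$ bad indices. A Hamming ball of radius $m/8$ has at most $2^{0.55m}$ elements. Any set of sign vectors that matches each of these $\epsilon$ outside its bad indices therefore has at least
\begin{equation}\label{eq:many}
2^{m-1-0.55m}\ge2^{m/3}\ge2^{KV/3}
\end{equation}
elements, provided $m\ge9$. In each case we exhibit such a set of size $\exp(O(V(1+\log K)))$.

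In case (a), take the signs of $\Delta F(y_\nu(z))$ for the at most $2^{PB}$ elements $F\in\mathcal F$. In cases (b) and (c), note that $\log m\lesssim\log K+\log L$, since $P\le L^A$.

In case (b), induction over the convolutional layers bounds the activations by $e^{O(L)}$, and likewise their Lipschitz constants with respect to the weights and biases in the maximum norm. The head has bounded size, so the output obeys the same bounds. The admissible vectors of weights and biases lie in an affine space of dimension at most $P$, within a ball of radius $A$. By a volume argument, $\mathcal F$ has a uniform net of mesh $2^{-\rho}c_0h^k/4$ with $\exp(O(P(L+\log m)))$ elements. Replacing $F_\epsilon$ by a nearest element of the net preserves the signs at all indices that are not bad.

In case (c), choose a number $\tau$ with $|\tau|<c_0h^k/2$ that differs from all $\Delta F_\epsilon(y_\nu(z))$. Apply Lemma~\ref{lem:signs} to the functions $\Delta F(y_\nu(z))-\tau$.

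A union of $2^{APL}$ models multiplies the last two counts by $e^{O(V)}$. For large $K$, each count contradicts \eqref{eq:many}. Thus $\mathcal E(\mathcal F)\ge c_1h^{k-s}\asymp V^{-(k-s)/d}$.
\end{proof}

\subsection{Counting activation patterns}
The layerwise count of~\cite{BHLM} loses a logarithm of the width in every layer. We avoid this loss by identifying each pattern through a critical point that is determined by at most $P$ units. We use two algebraic facts.
\begin{enumerate}[(F1)]
\item A family of $n$ real polynomials of degree at most $\delta\ge1$ in $P$ variables has at most $(C_0n\delta)^P$ sign vectors in $\{-,0,+\}^n$, where $C_0$ is absolute~\cite{PR}.
\item A system of $n$ polynomial equations in $n_1+n_2=n$ unknowns, of degree at most $\delta_1$ in the first $n_1$ and at most $\delta_2$ in the other $n_2$, has at most $\binom n{n_1}\delta_1^{n_1}\delta_2^{n_2}$ nonsingular solutions. This is the bihomogeneous B\'ezout bound~\cite{MS}.
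\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
We may enlarge $\Theta$ to $\R^P$ and append identity layers so that the depth is $L$. A \emph{unit} is a convolutional neuron paired with one of the fixed inputs. Choose one parameter vector for each strict sign vector to be counted. Add a constant $\eta_v$ to the preactivation of each unit $v$, and call the result $z_v(\theta)$. If $\eta$ is small enough, all the chosen sign vectors persist. It suffices to count sign vectors for the perturbed network.

\emph{(a) General position.} For a set $U$ of units, let $\overline U$ consist of $U$ and all its ancestors. A \emph{pattern of $U$} is a sign vector $(\operatorname{sgn}z_v(\theta))_{v\in\overline U}$ attained by some $\theta$. For any formal sign vector $\omega$, define polynomials $p_v^\omega(\theta)$ by the network recursion, replacing $\sigma$ by the identity at units with sign $+$ and by zero at the others. These polynomials have degree at most $L$ in the $P'$ filter parameters and at most $1$ in the other parameters. Induction over the layers shows that $\theta$ has pattern $\omega$ if and only if $\operatorname{sgn}p_v^\omega(\theta)=\omega_v$ for all $v\in\overline U$.

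For a set $Y$ of units, the derivative of $(p_v^\omega)_{v\in Y}$ with respect to $(\eta_v)_{v\in Y}$ is triangular with unit diagonal. By parametric transversality, we can choose $\eta$ so that $0$ is a regular value of all the finitely many maps $\theta\mapsto(p_v^\omega(\theta))_{v\in Y}$. Their zero sets $X_{\omega,Y}$ are then smooth, and empty if $|Y|>P$. By \cite[Theorem~6.6]{Milnor}, there is a point $a\in\R^P$ such that $|\theta-a|^2$ has only nondegenerate critical points on every $X_{\omega,Y}$. These give nonsingular solutions of the Lagrange system
\[
p_v^\omega(\theta)=0\quad(v\in Y),\qquad\theta-a=\sum_{v\in Y}\lambda_v\nabla p_v^\omega(\theta).
\]
The system has at most $2P$ unknowns. Its degree is at most $L$ in the filter parameters and at most $2$ in the other unknowns. By (F2), each $X_{\omega,Y}$ has at most $16^PL^{P'}$ critical points.

\emph{(b) Reduction to $P$ units.} Let $R_l$ be the largest number of patterns of a set of at most $P$ units in layer $l$, with $R_0=1$. We claim that, for $\beta\ge1$, a set $U$ of at most $\beta P$ units in layer $l$ has at most
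\begin{equation}\label{eq:reduction}
(48e\beta)^PL^{P'}R_l
\end{equation}
patterns. Given a pattern $\omega$, let $\theta^*$ be a point nearest to $a$ in the nonempty closed set
\[
\mathcal C_\omega=\bigl\{\theta:\operatorname{sgn}z_v(\theta)\in\{\omega_v,0\}\text{ for all }v\in\overline U\bigr\}.
\]
Let $\omega^*$ be the pattern of $\theta^*$, and let $Y$ be its set of zeros. Then $|Y|\le P$, and $\omega$ agrees with $\omega^*$ outside $Y$. Hence at most $3^P$ patterns lead to the same $\theta^*$.

All points of $X_{\omega^*,Y}$ near $\theta^*$ have pattern $\omega^*$ and so belong to $\mathcal C_\omega$. Thus $\theta^*$ is a critical point of $|\theta-a|^2$ on $X_{\omega^*,Y}$. Choose $U'\subset U$ of size $\min\{P,|U|\}$ with $Y\subset\overline{U'}$. The restriction of $\omega^*$ to $\overline{U'}$ determines both $Y$ and $X_{\omega^*,Y}$. There are at most $(e\beta)^P$ choices of $U'$, at most $R_l$ restrictions for each, and at most $16^PL^{P'}$ critical points for each restriction. This proves \eqref{eq:reduction}.

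\emph{(c) Recursion over depth.} A unit has at most $1+j(S-1)$ ancestors $j$ layers earlier. So $P$ units in layer $l+t$, together with their ancestors, account for at most $PSt^2$ units in layers $l+1,\dots,l+t$ and at most $PSt$ units in layer $l$. By \eqref{eq:reduction},
\[
R_{l+t}\le3^{PSt^2}(48eSt)^PL^{P'}R_l .
\]
Use blocks of length $t=\max\{1,\lceil\sqrt{P'\log L/P}\,\rceil\}\le L$, the last one possibly shorter. This gives
\[
\log R_L\lesssim\frac Lt\,(Pt^2+P'\log L)\lesssim V .
\]
Applying \eqref{eq:reduction} to all $O(m(D+SL))$ units of the last layer shows that the convolutional part has $\exp(O(V+P\log m))$ patterns.

\emph{(d) The head.} On each of these patterns, the inputs of the head are polynomials in $\theta$ of degree at most $L+1$. Once the signs in the earlier layers of the head are fixed, the next layer has $O(mL^A)$ polynomial preactivations of degree $O(2^{L_0}L)$. Apply (F1) to each layer and finally to the $m$ affine functions of the outputs. Since $L_0\le A\sqrt L$, the logarithm of the count increases by
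\[
O\bigl(P(L_0+1)(\log m+\log L+L_0)\bigr)=O\bigl(PL+P\sqrt L\log m\bigr).
\]
As $PL\le V$, the lemma follows.
\end{proof}

\end{document}
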